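# POLYNOMIAL SMOOTHED COMPLEXITY OF THE MULTIPLEX METHOD IN GRADED UNITS, STARTED AT A GIVEN INTERIOR POINT

Claude

*Autonomous unpublished manuscript*

We study Frisch's multiplex method for the problem $\max\{c^Tx: Ax\le b\}$ with $b>0$, started at the origin, when the $m\times n$ matrix $A$, with entries in $[-1,1]$, is perturbed by Gaussian noise of standard deviation $\sigma\le1$. The variable with the largest cost coefficient in absolute value is taken first, and the variables receive nondecreasing scale factors which do not depend on the noise. Part I bounds the expected number of changes of the operation set for arbitrary such factors. Part II shows that this number is polynomial in $m$, $n$ and $1/\sigma$ if the factors form a geometric progression with any fixed ratio $q>1$, steepened on the last $O(\log(mn/\sigma))$ variables. No polynomial bound is claimed for equal factors.

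## I. THE MULTIPLEX METHOD IN ARBITRARY UNITS

**1. The Problem and the Method.** Let $A$ be a matrix with rows $a_1,\dots,a_m$ $(m\ge2)$ and $n$ columns. The problem is

$$\text{maximize } c^Tx\quad\text{subject to}\quad Ax\le b. \tag{1}$$

An interior feasible point is supposed known and is taken as the origin, so that $b>0$. We suppose $c\neq0$, and number the variables and normalize $c$ so that

$$|c_1|=\max_l|c_l|=1. \tag{2}$$

The multiplex method [2] follows the steepest feasible direction across faces of any dimension. Its finiteness is treated by Abrham [1], who leaves its speed open.

Which direction is steepest depends on the units of the variables. We therefore choose *scale factors* $0<\rho_1\le\dots\le\rho_n$ and apply the method to the variables $\rho_lx_l$. This amounts to using the norm and the dual norm

$$\|u\|^2=\sum_l\rho_l^2u_l^2,\qquad \|r\|_*^2=\sum_l r_l^2/\rho_l^2 .$$

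The symbol $|\cdot|$ denotes the Euclidean norm, the corresponding operator norm, or the size of a set, and $|\cdot|_\infty$ is the maximum norm. We write $u_{\le p}$ for the first $p$ coordinates of $u$ and $u_{>p}$ for the others.

An *operation set* at a feasible point is a set $S$ of constraints which are tight there and have linearly independent rows. Let $\lambda(S)$ minimize

$$\varphi(y)=\|c-A^Ty\|_*^2$$

among all $y\in\mathbb R^m$ vanishing outside $S$. With $\lambda=\lambda(S)$ put

$$r=c-A^T\lambda,\qquad v_l=r_l/\rho_l^2,\qquad \alpha=\|v\|=\|r\|_* .$$

Since $\nabla\varphi(\lambda)=-2Av$, we have

$$a_iv=0\quad(i\in S),\qquad c^Tv=r^Tv=\alpha^2. \tag{3}$$

In the language of [1], the $-\lambda_i$ are the regression coefficients and $\alpha^2$ is the preference direction number. The set $S$ is *sign correct* if $\lambda(S)\ge0$.

We start with $x=0$ and $S=\emptyset$. Suppose that $S$ is a sign correct operation set at $x$. If $v=0$, then $x$ is optimal. If $v\ne0$ and $Av\le0$, the problem is unbounded. Otherwise we perform a *round*, which consists of three operations.

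(a) Replace $x$ by $x+tv$, with the largest $t\ge0$ that keeps it feasible. The value $t=0$ may occur.

(b) Choose any constraint $i$ which is tight at the new point and has $a_iv>0$. Put $T=S\cup\{i\}$ and $y=\lambda(S)$. By (3), $T$ is an operation set.

(c) While $\lambda(T)$ has a negative coordinate, move $y$ towards $\lambda(T)$ as far as $y\ge0$ permits, and drop from $T$ one index $h$ with $y_h=0$ and $\lambda_h(T)<0$. When $\lambda(T)\ge0$, move $y$ to $\lambda(T)$ and take $T$ as the new $S$.

These are the instructions for Cases III, II and I of [1, Chapter I, Sec. 3]. The choice of the dropped index, which is left free there, is made by the ratio test of Lawson and Hanson [3] and Wolfe [4].

Each round adds one index, so there are at most twice as many changes of the operation set as there are rounds. With the bordering formula of [1, Chapter I, Sec. 5], the work is $O(n(m+n))$ arithmetic operations per change. A bound for the number of rounds thus covers all the work, including that of finding the directions.

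**2. The Random Model and the Results.** We use the smoothed model of Spielman and Teng [8]. The entries of $A$ are independent normal variables with arbitrary means in $[-1,1]$ and a common standard deviation $\sigma\in(0,1]$. The vector $b>0$, the vector $c$ satisfying (2), and the scale factors are fixed. The noise is added in the original units; the scale factors belong to the algorithm and not to the model.

Let $N$ be the largest number of rounds over all the choices allowed in (b) and (c). Throughout,

$$R=10mn/\sigma\ \ (\ge20),$$

and $C$ denotes an absolute constant.

**Theorem 1.** *In this model, suppose that no interval of the form $[t,Rt)$ contains more than $\Delta$ of the scale factors, counted with multiplicity. Then*

$$\mathbb E N\le R^{C\Delta}.$$

For $\rho_l=q^l$ this is polynomial when $q$ is a fixed positive power of $R$, and quasi-polynomial when $q>1$ is fixed. The main result is that a fixed ratio, however close to $1$, already gives a polynomial bound if the end of the progression is modified.

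**Theorem 2.** *In the same model, let $q>1$, $C_0=10^5$, and*

$$\rho_{l+1}/\rho_l=\max\{q,\ R^{C_0/(n-l)}\},\qquad l=1,\dots,n-1. \tag{4}$$

*Thus all but at most the last $C_0\log_qR$ ratios equal $q$. Then*

$$\mathbb EN\le R^{\,C(1+1/\log q)} .$$

*For each fixed $q$, the method therefore solves (1), or finds it unbounded, in an expected number of arithmetic operations polynomial in $m$, $n$ and $1/\sigma$.*

The difficulty is that the current operation set depends on the whole past of the process. We shall show that in graded units the past matters only through a few variables of intermediate speed. This confines the operation sets to a list, which proves Theorem 1. For fixed $q$ our bound for the list is only quasi-polynomial, and Part II shows that the method uses a small portion of it.

**3. Fast and Slow Variables.** Let $x^j$, $S_j$, $\lambda^j$, $r^j$, $v^j$, $\alpha_j$ be the quantities obtained after $j$ rounds.

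**Lemma 1.** *The numbers $\alpha_j$ decrease strictly, and*

$$\|v^j-v^{j+1}\|^2\le(n+1)(\alpha_j^2-\alpha_{j+1}^2), \tag{5}$$

$$\alpha_j\|x^j\|\le c^Tx^j. \tag{6}$$

Proof. Consider a move $y^+=y+t(\lambda(T)-y)$ in (c), where $0\le t\le1$. As $y$ vanishes outside $T$, the theorem of Pythagoras gives

$$\varphi(y)-\varphi(y^+)=(2t-t^2)\|A^T(y-\lambda(T))\|_*^2\ge\|A^T(y-y^+)\|_*^2 .$$

A round has at most $n+1$ such moves, and $\|v^j-v^{j+1}\|=\|A^T(\lambda^j-\lambda^{j+1})\|_*$. Cauchy's inequality now yields (5).

Suppose that $y$ still equals $\lambda^j$ and that the added index $i$ is still in $T$. The gradient $-2Av^j$ vanishes on $S_j$ and is negative at $i$. Hence $\varphi(\lambda(T))<\varphi(y)$, and convexity gives $\lambda_i(T)>0$. So $i$ is not dropped before $y$ has moved, and $y$ does move. Thus $\alpha_{j+1}<\alpha_j$.

Finally, $x^j=\sum_{h<j}t_hv^h$ with $t_h\ge0$. By (3), $\alpha_j\|x^j\|\le\sum_{h<j}t_h\alpha_h^2=c^Tx^j$. ∎

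In particular, the sets $S_j$ are all different and $N<2^m$. For $j\ge1$ we have $S_j\ne\emptyset$, and hence $x^j\neq0$ because $b>0$.

Put $\varepsilon=R^{-45}$. We say that an index $j\ge1$ belongs to *stage* $k$ if exactly $k$ of the numbers $\alpha_j\rho_1,\dots,\alpha_j\rho_n$ are at most $\varepsilon$. The indices of one stage are consecutive. Let $N_k$ be the largest possible number of them, so that $N\le N_0+\dots+N_n$.

For $k<n$, let $k'$ be the number of scale factors smaller than $\varepsilon^{-2}\rho_{k+1}$. For $k=n$ put $k'=n$. Write

$$d=k'-k .$$

In stage $k$ the first $k$ variables are *fast*, the next $d$ are *intermediate*, and the rest are *slow*. For a slow variable, $\alpha_j\rho_l>1/\varepsilon$. Omitting the index $j$, we obtain from (2), (3) and (6)

$$|r_{\le k}|\le\varepsilon,\qquad |x_{>k'}|\le\varepsilon n|x|_\infty,\qquad |v_{>k'}|\le\varepsilon n|v|_\infty . \tag{7}$$

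Indeed, $|r_{\le k}|\le\rho_k\alpha$, and $|x_{>k'}|\le\|x\|/\rho_{k'+1}\le\varepsilon\,c^Tx$. The same argument applies to $v$. Thus the fast variables are almost optimal, and the slow ones have hardly moved.

**4. An Auxiliary Estimate for Nearly Optimal Index Sets.** In this section $B$ is a fixed matrix with $m'$ rows and $n'\ge0$ columns. We suppose that $|B|\le R$ and that $D=m'+n'$ satisfies $1\le D\le R$. For $z=(x,y)\in\mathbb R^{n'}\times\mathbb R^{m'}$ and $s\in\mathbb R^{m'}$ put

$$\Phi(z,s)=(B^Ty,\ -Bx-s).$$

The pair $(z,s)$ *fits* a set $S$ of rows if $y\ge0$, $s\ge0$, $y$ vanishes outside $S$, and $s$ vanishes on $S$.

We call $S$ *$\eta$-optimal for* $\theta\in\mathbb R^D$ if some pair fitting $S$ satisfies $|z|\le R$ and $|\Phi(z,s)-\theta|\le\eta$. These are, up to an error $\eta$, the optimality conditions of a linear program whose cost vector and negated right-hand side form $\theta$. Let $\nu_\eta(\theta)$ be the number of such sets.

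**Lemma 2.** *If the coordinates of $\theta$ are independent and normal, with arbitrary means and a common standard deviation $\sigma_0\ge1/R$, then*

$$\mathbb E\,\nu_\eta(\theta)^2\le e^4\qquad\text{for }\eta=R^{-36}.$$

Proof. We shall shift $\theta$ slightly so that a given nearly optimal set becomes the unique solution of a regularized problem. For the present let

$$0<\gamma\le R^{-2},\qquad \kappa=\gamma R^{-4},\qquad \eta=\kappa^2/R=\gamma^2R^{-9}.$$

If each of two pairs fits some set, then

$$(\Phi(z,s)-\Phi(z',s'))^T(z-z')=s^Ty'+s'^Ty\ge0. \tag{8}$$

For every $\omega\in\mathbb R^D$, the equation

$$\Phi(z,s)+\kappa z=\omega$$

has exactly one solution which fits some set. Indeed, elimination of $x$ leaves the optimality conditions of a quadratic program on $y\ge0$ with the positive definite matrix $\kappa I+BB^T/\kappa$. Write $Z(\omega)$ for the resulting $z$, and $\pi(\omega)$ for the support of its part $y$. By (8), $Z$ has Lipschitz constant $1/\kappa$.

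Let $S$ be $\eta$-optimal for $\theta$, as shown by the pair $(z,s)$. Put $a=6\kappa R$. Add $a$ to $y_i$ for $i\in S$ and to $s_i$ for $i\notin S$. The new pair $(z^*,s^*)$ fits $S$, and

$$\Phi(z^*,s^*)=\theta+u_S+w,\qquad |w|\le\eta,\qquad |u_S|\le aR\sqrt{m'},$$

where $u_S$ does not depend on $\theta$.

Take any $\xi$ with $|\xi-z^*|\le\kappa$, and put $\omega=\theta+u_S+\kappa\xi$. Then $|\xi|\le2R$. For every $\xi$ of at most this length,

$$|u_S+\kappa\xi|\le6\gamma R^{-3/2}+2\gamma R^{-3}\le\gamma. \tag{9}$$

For $z''=Z(\omega+w)$, inequality (8) gives $(\xi-z'')^T(z''-z^*)\ge0$. Hence $z''$ lies within $\kappa$ of both $\xi$ and $z^*$. Since $|Z(\omega)-z''|\le\eta/\kappa\le\kappa/D$, we have

$$|Z(\omega)-\xi|\le\kappa(1+1/D),\qquad |Z(\omega)-z^*|\le2\kappa<a .$$

Subtracting the two equations for $\Phi$, we see that the vector $s'$ belonging to $\omega$ satisfies

$$|s'-s^*|\le2\kappa R+2\kappa^2+\eta<a .$$

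The part $y$ of $Z(\omega)$ is therefore positive on $S$, and $s'$ is positive outside $S$. Thus $\pi(\omega)=S$.

Now let $f,g\ge0$ be measurable functions with $f(\theta)\le g(\theta+u)$ whenever $|u|\le\gamma$. Define $\Psi_S(\omega,\xi)=g(\omega)$ if $\pi(\omega)=S$ and $|Z(\omega)-\xi|\le\kappa(1+1/D)$, and $\Psi_S=0$ otherwise. Let $V$ be the volume of a ball of radius $\kappa$ in $\mathbb R^D$. We have proved that

$$V f(\theta)\,\mathbf 1[S\text{ is }\eta\text{-optimal for }\theta]\le\int_{|\xi|\le2R}\Psi_S(\theta+u_S+\kappa\xi,\ \xi)\,d\xi. \tag{10}$$

Let $\theta'$ be normal with the same mean as $\theta$ and covariance $(1+1/D)\sigma_0^2I$. For $|u|\le\gamma$, the density of $\theta+u$ is at most $e$ times that of $\theta'$. Indeed, by the inequality $|p|^2\le(1+1/D)|p-u|^2+(1+D)|u|^2$, the ratio of the densities is at most

$$(1+1/D)^{D/2}\exp\big(D|u|^2/2\sigma_0^2\big)\le e .$$

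By (9), the expectation of the right-hand side of (10) is thus at most

$$e\int_{\mathbb R^D}\mathbb E\,\Psi_S(\theta',\xi)\,d\xi=e\,(1+1/D)^D\,V\ \mathbb E\big[g(\theta')\,\mathbf 1[\pi(\theta')=S]\big].$$

The events $\pi(\theta')=S$ are disjoint. Summing over $S$, we get

$$\mathbb E[\nu_\eta(\theta)f(\theta)]\le e^2\,\mathbb E\,g(\theta'). \tag{11}$$

First take $\gamma=R^{-2}$ and $f=g=1$. This gives $\mathbb E\nu_{\eta_1}(\theta)\le e^2$ for $\eta_1=R^{-13}$, and the same bound holds with $\theta'$ in place of $\theta$.

Next take $\gamma=\eta_1/2$, for which $\eta=R^{-35}/4$. Since $\eta+\gamma\le\eta_1$, we may use $f=\nu_\eta$ and $g=\nu_{\eta_1}$. Then (11) gives $\mathbb E\nu_\eta^2\le e^4$. As $R^{-36}\le\eta$, the lemma follows. ∎

**5. Proof of the General Estimate.** A small part of the noise will be kept for use in Part II. Write

$$A=A'+\tau G,\qquad \tau=R^{-38},$$

where $G$ has independent standard normal entries and is independent of $A'$. The entries of $A'$ are independent and normal with variance $\sigma^2-\tau^2\ge R^{-2}$.

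Let $\mathcal E$ be the event that $|A'|\le4\sqrt{mn}$ and $|G|\le3\sqrt{mn}$. On $\mathcal E$ we have $|A|\le5\sqrt{mn}$. A sum of $mn$ squared standard normal variables exceeds $9mn$ with probability at most $(\sqrt2e^{-9/4})^{mn}\le4^{-m}$. Hence $\mathcal E$ fails with probability at most $2^{-m}$, and

$$\mathbb EN\le1+\sum_{k=0}^n\mathbb E[N_k\mathbf 1_{\mathcal E}]. \tag{12}$$

On $\mathcal E$, in any stage $k\ge1$, relations (2) and (7) give $\tfrac12\le|(A^T\lambda)_1|\le5m\sqrt n\,|\lambda|_\infty$. Therefore

$$|\lambda|_\infty\ge1/R. \tag{13}$$

**Lemma 3.** *For each $k$ there is a family $\mathcal L_k$ of index sets, determined by $A'$ and the fixed data, such that*

$$\mathbb E|\mathcal L_k|^2\le R^{100(d+2)}$$

*and, on $\mathcal E$, every $S_j$ of stage $k$ belongs to $\mathcal L_k$.*

Proof. Assume $\mathcal E$, and let $S,x,\lambda,r$ belong to an index of stage $k$.

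Choose $l_0$ with $|x_{l_0}|=|x|_\infty$. By (7), $l_0\le k'$. Put

$$t=1/|x|_\infty,\qquad X=tx,\qquad \beta_i=\min(tb_i,R),\qquad s=\beta-AX .$$

Since $|a_iX|\le5n\sqrt m\le R$, we have $s\ge0$, and $s$ vanishes on $S$.

If $k\ge1$, choose $i_0\in S$ with $\lambda_{i_0}=|\lambda|_\infty$, and put $t'=1/\lambda_{i_0}$ and $Y=t'\lambda$. By (13), $t'\le R$. If $k=0$, choose any $i_0\in S$, put $t'=0$, and let $Y$ be the $i_0$-th unit vector.

Let $H$ be the set of rows other than $i_0$, and let $F=\{1,\dots,k\}\setminus\{l_0\}$. Round $t'$, the coordinates of $\beta$, and the intermediate coordinates of $X$ other than $X_{l_0}$ towards zero to multiples of $\varepsilon$. Replace the slow coordinates of $X$ by zero. Denote the results by $\tilde t'$, $\tilde\beta$, $\tilde X$.

We call $i_0$, $l_0$, $\tilde t'$, $\tilde\beta$ and $(\tilde X_l)_{l\notin F}$ together a *label*. Every coordinate of $\tilde\beta$ is a nondecreasing function of $t$, so $\tilde\beta$ has at most $mR/\varepsilon+1$ possible values. Also $\tilde X_{l_0}=\pm1$. Hence the labels lie in a fixed set of size

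$$Q\le2mn\cdot\frac{2R}{\varepsilon}\cdot\frac{2mR}{\varepsilon}\cdot\Big(\frac3\varepsilon\Big)^d\le e^{-2}R^{50(d+2)} .$$

To a label we attach the matrix $B=A'_{H,F}$ and the vector

$$\theta=\Big(\tilde t'c_F-(A'_{i_0,F})^T,\ \ \sum_{l\notin F}\tilde X_lA'_{H,l}-\tilde\beta_H\Big).$$

With $z=(X_F,Y_H)$ we have $|z|\le R$, and the pair $(z,s_H)$ fits $S\setminus\{i_0\}$. The two parts of $\Phi(z,s_H)-\theta$ are

$$\big[-t'r+(t'-\tilde t')c-\tau G^TY\big]_F,\qquad \big[A'(X-\tilde X)+\tau GX+\tilde\beta-\beta\big]_H .$$

By (7), the sum of their lengths is at most

$$6mn\,\tau+\varepsilon\,(R+\sqrt n+8n\sqrt{mn}+\sqrt m)\le R\tau+R^2\varepsilon\le R^{-36}.$$

So $S\setminus\{i_0\}$ is $R^{-36}$-optimal for $\theta$.

Accordingly, for every label with $|B|\le R$, we put into $\mathcal L_k$ all the $R^{-36}$-optimal sets, each enlarged by $i_0$. This family contains $S$.

It remains to estimate its size. Fix a label, and condition on all entries of $A'$ except $A'_{i_0,F}$ and $A'_{H,l_0}$. Then $B$ is fixed. Because $\tilde X_{l_0}=\pm1$, the coordinates of $\theta$ are independent and normal with variance $\sigma^2-\tau^2$. By Lemma 2, the number of sets contributed by this label has second moment at most $e^4$. Minkowski's inequality gives $\mathbb E|\mathcal L_k|^2\le e^4Q^2$. ∎

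Proof of Theorem 1. The sets $S_j$ are different, so $N_k\le|\mathcal L_k|$ on $\mathcal E$. Thus

$$\mathbb E[N_k\mathbf 1_{\mathcal E}]\le R^{50(d+2)}. \tag{14}$$

The intermediate scale factors lie in $[\rho_{k+1},R^{90}\rho_{k+1})$, whence $d\le90\Delta$. It remains to use (12). ∎

## II. APPLICATION TO GEOMETRICALLY GRADED UNITS

For a fixed ratio $q$, the number $d$ can be of order $\log R$. We must therefore replace the factor $R^{O(d)}$ in (14) by $2^{O(d)}R^{O(1)}$. We shall show that as long as the direction changes little, only a few constraints can enter or leave the operation set.

**1. Regular Index Sets.** Fix a stage $k<n$ and an integer

$$K\ge51(d+2),$$

and put $\delta=R^{-42}$. Let $A(T,p)$ be the submatrix of $A$ formed by the rows in $T$ and the first $p$ columns. We call $T$ *regular* if, for every $p=1,\dots,n$,

$$|T|\ge p+K\ \Longrightarrow\ |A(T,p)u|\ge\delta|u|_\infty\quad\text{for all }u, \tag{15}$$

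$$|T|\le p-K\ \Longrightarrow\ |A(T,p)^Ty-t\,c_{\le p}|\ge\delta|y|_\infty\quad\text{for all }y\text{ and all real }t. \tag{16}$$

Let $\mathcal B$ be the event that some set which differs in at most $d+2K$ elements from a member of $\mathcal L_k$ is not regular.

**Lemma 4.** $\ \mathbb E\big[\,|\mathcal L_k|\,\mathbf 1_{\mathcal B}\big]\le1$.

Proof. Condition on $A'$, and fix $T$ and $p$. If (15) fails, some column of $A(T,p)$ lies within $\delta$ of the span of the other columns. If (16) fails, some row lies within $\delta$ of the span of $c_{\le p}$ and the other rows.

In both cases the span has codimension at least $K$ and is independent of the vector in question. The components of this vector along $K$ orthonormal directions perpendicular to the span are independent and normal with standard deviation $\tau$. The probability is therefore at most $(\delta/\tau)^K=R^{-4K}$.

There are $n$ values of $p$, and at most $n$ columns or rows for each. There are at most $|\mathcal L_k|R^{d+2K}$ sets $T$, all determined by $A'$. By Lemma 3,

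$$\mathbb E\big[\,|\mathcal L_k|\,\mathbf 1_{\mathcal B}\big]\le R^{d+2-2K}\,\mathbb E|\mathcal L_k|^2\le R^{101(d+2)-2K}\le1 .\qquad∎$$

**Lemma 5.** *Suppose that $\mathcal E$ occurs and $\mathcal B$ does not. Let $S,v,\lambda$ belong to an index of stage $k$, and put*

$$I=\{i:\lambda_i>\varepsilon\},\qquad U=\{i:|a_iv|\le\varepsilon|v|_\infty\}.$$

*Then $I\subseteq S\subseteq U$, $\ |I|>k-K$, and $|U|<k'+K$.*

Proof. The inclusions follow from the definition of $\lambda$ and from (3). Since $k<n$, we have $v\ne0$. By (7), $|v_{\le k'}|_\infty=|v|_\infty$, and for $T\subseteq U$,

$$|A(T,k')v_{\le k'}|\le\varepsilon(\sqrt m+n|A|)\,|v|_\infty\le R^2\varepsilon|v|_\infty<\delta|v_{\le k'}|_\infty .$$

By (15), a regular subset of $U$ has fewer than $k'+K$ elements.

Let $k\ge1$ and $I\subseteq T\subseteq S$. By (13), the largest coordinate of $\lambda$ has its index in $I$. By (7),

$$|A(T,k)^T\lambda_T-c_{\le k}|\le\varepsilon(1+\sqrt m\,|A|)\le R\varepsilon<\delta/R\le\delta|\lambda_T|_\infty .$$

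By (16), a regular set between $I$ and $S$ has more than $k-K$ elements. For $k=0$ this is trivial.

The set $S$ belongs to $\mathcal L_k$ and is therefore regular. Hence $k-K<|S|<k'+K$.

If $|U|\ge k'+K$, there is a set between $S$ and $U$ with exactly $k'+K$ elements. It differs from $S$ in at most $d+2K$ elements, so it is regular, which is a contradiction. If $|I|\le k-K$, a set between $I$ and $S$ with exactly $k-K$ elements gives a contradiction in the same way. ∎

**2. An Estimate of the Length of a Stage.** Keep $k$ and $K$ as above, and put

$$p_-=\max(k-2K,0),\qquad p_+=k'+2K .$$

**Lemma 6.** *If $p_+\le n$ and $\Gamma=\rho_{p_+}/\rho_{p_-+1}$, then*

$$\mathbb E[N_k\mathbf 1_{\mathcal E}]\le2^{6K}R^{364}\,\Gamma^4 .$$

Proof. By Lemma 4, the event $\mathcal E\cap\mathcal B$ contributes at most $1$. Suppose therefore that $\mathcal E$ occurs and $\mathcal B$ does not.

Multiplying all scale factors by one constant changes neither the rounds nor the stages. So let $\rho_{p_-+1}=1$ and $\rho_{p_+}=\Gamma$. Throughout stage $k$ we then have

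$$\varepsilon/\Gamma<\alpha_j\le R,\qquad |v^j|_\infty\ge\alpha_j^2/n\ge R^{-91}\Gamma^{-2}. \tag{17}$$

Here the upper bound follows from $\alpha_j\le\varepsilon/\rho_k$ if $k\ge1$, and from $\alpha_j\le\|c\|_*\le\sqrt n$ if $k=0$.

Let $j$ and $j+1$ both belong to the stage, and put $u=v^j-v^{j+1}$. A round adds only one index. Hence each of the sets

$$T_-=S_j\cap S_{j+1},\qquad T_+=S_j\cup S_{j+1}$$

differs in at most one element from a member of $\mathcal L_k$, and is regular. By Lemma 5, $|T_-|\ge k-K$ and $|T_+|\le k'+K=p_+-K$.

We have $|u_{>p_-}|\le\|u\|$, and $a_iu=0$ for $i\in T_-$. If $p_->0$, then (15), applied to $T_-$ and $p_-$, gives $\delta|u_{\le p_-}|_\infty\le|A|\,\|u\|$. In either case,

$$|v^j-v^{j+1}|_\infty\le R^{43}\|u\|. \tag{18}$$

The vector $\lambda^j-\lambda^{j+1}$ vanishes outside $T_+$. Applying (16) to $T_+$ and $p_+$ with $t=0$, we get

$$|\lambda^j-\lambda^{j+1}|_\infty\le\delta^{-1}|(r^j-r^{j+1})_{\le p_+}|\le R^{42}\,\Gamma\,\|u\|. \tag{19}$$

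Now put $L=2^{3K}$ and $\zeta=R^{-180}\Gamma^{-2}$. We assert that whenever $j,\dots,j+L$ all belong to the stage,

$$\sum_{h=j}^{j+L-1}\|v^h-v^{h+1}\|>\zeta. \tag{20}$$

Suppose the contrary. Form the sets $I$ and $U$ of Lemma 5 for the index $j$, and let $j\le h\le j+L$. If $i\in S_h$, then (17) and (18) give

$$|a_iv^j|=|a_i(v^j-v^h)|\le R^{44}\zeta\le\varepsilon|v^j|_\infty ,$$

so $i\in U$. If $i\notin S_h$, then (19) gives $\lambda^j_i\le R^{42}\Gamma\zeta\le\varepsilon$, so $i\notin I$.

Thus the $L+1$ different sets $S_h$ all lie between $I$ and $U$. This is impossible, because $|U\setminus I|<d+2K\le3K$. Hence (20) holds.

By (20), Cauchy's inequality and (5), any $L$ consecutive rounds inside the stage lower $\alpha^2$ by more than $\zeta^2/(LR)$. By (17), the total decrease is at most $R^2$. Consequently

$$N_k\le L\,(LR^3\zeta^{-2}+1)\le2\cdot2^{6K}R^{363}\Gamma^4 .$$

Adding the contribution of $\mathcal E\cap\mathcal B$ completes the proof. ∎

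**3. Proof of the Polynomial Estimate.** We now prove Theorem 2. Put $J=C_0\log_qR$, so that (4) reads

$$\rho_{l+1}/\rho_l=R^{\,C_0/\min(n-l,\,J)} .$$

Stage $n$ has $d=0$ and is covered by (14). Let $k<n$ and $\mu=\min(n-k,J)$. All ratios with $l>k$ are at least $R^{C_0/\mu}$, while $\rho_{k'}/\rho_{k+1}<R^{90}$. Therefore

$$d<1+90\mu/C_0 .$$

Two cases are to be considered.

*Case I: $\mu\le C_0$.* Then $d\le90$, and (14) gives $\mathbb E[N_k\mathbf 1_{\mathcal E}]\le R^{4600}$.

*Case II: $\mu>C_0$.* Take $K=\lfloor\mu/10\rfloor$. Since $d+2\le93\mu/C_0$, we have

$$51(d+2)\le\mu/11\le K .$$

Moreover $p_+\le k+3K\le k+\mu/2\le n$, so Lemma 6 applies.

For $l<p_+$ we have $\min(n-l,J)\ge\mu/2$, and hence $\rho_{l+1}/\rho_l\le R^{2C_0/\mu}$. The number $\Gamma$ is a product of at most $d+4K\le\mu/2$ such ratios. Thus $\Gamma\le R^{C_0}$. Finally, $2^{6K}\le2^J=R^{C_0/\log_2q}$. Lemma 6 now gives

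$$\mathbb E[N_k\mathbf 1_{\mathcal E}]\le R^{\,C_0/\log_2q+4C_0+364}.$$

Summing over the stages in (12), we obtain $\mathbb EN\le R^{C_0(5+1/\log_2q)}$. ∎

Remark. The exponents are very large and have not been optimized. The theorems concern the behaviour of a classical method and do not improve the best running times for linear programming. The spread $\rho_n/\rho_1$ in (4) is at most $q^nR^{C_0(1+\ln n)}$; it is exponential in $n$, but its logarithm is polynomial. The last ratios are enlarged because (19) needs $2K$ columns beyond the intermediate ones. We do not know whether this modification can be omitted. For equal scale factors, and for starting points chosen with knowledge of the noise, our arguments give no polynomial bound.

The steepest ascent path for linear programs has also been studied as the gravitational method by Chang and Murty [5]. Morin, Prabhu and Zhang [6] showed that it can have exponentially many segments. Since a change of units can be absorbed into the data, no fixed choice of units removes this worst case.

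Polynomial average and smoothed bounds for the shadow vertex simplex method are due to Borgwardt [7] and to Spielman and Teng [8], and were much improved in [9] and [10]. They rest on a description of the visited vertices which does not refer to the past. Spielman and Teng [8, Sec. 6.2] name the lack of such a description as the obstacle to treating greedy pivot rules. Smoothed bounds based on condition numbers are known for the perceptron and interior point methods [11], [12]. We know of no earlier polynomial average or smoothed bound for the multiplex method in any fixed units.

The idea of grading comes from Borgwardt's dimension-by-dimension algorithm [7], which frees one variable at a time and corresponds formally to infinite ratios; its smoothed analysis is in [9]. Small shifts of random data are used in [10], [13] and [14], and Lemma 2 combines this device with Minty's resolvent [15]. The splitting of the noise into two parts occurs in [8]. The study of blocks of consecutive steps, as in Lemma 6, is familiar from the smoothed analysis of local search [16].
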